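# Bounding the Thomas–Fermi error using diffusion matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least kinetic energy $\mathcal K(\rho)$ of fermions with density $\rho$ is commonly approximated by the Thomas–Fermi functional. In dimension $d\ge2$, the known bounds with a gradient correction change the Thomas–Fermi constant by a factor $1\pm\varepsilon$ and pay $1/\varepsilon$ in front of the gradient. We remove this loss on both sides. In every dimension, and with the exact semiclassical constant $K_d$,
$$\Big|\mathcal K(\rho)-K_d\int\rho^{1+2/d}\Big|\le C_d\int|\nabla\sqrt\rho|^2 .$$
The order of the error is optimal. In one dimension, the upper bound comes from a normalizing flow that has no counterpart in higher dimensions. We replace the flow by its diffusion matrix and allow that matrix to be an operator.

## 1 Introduction

Density functional theory describes many fermions through their one-particle density $\rho$ (Lieb, 1983; Lewin et al., 2019). A basic ingredient is the least kinetic energy $\mathcal K(\rho)$ allowed by the Pauli principle. Its oldest approximation is the Thomas–Fermi functional $\mathrm{TF}(\rho)$. The formal gradient expansion (Kirzhnits, 1957) predicts an error of the order of $W(\rho)=\int|\nabla\sqrt\rho|^2$, which is a quarter of the Fisher information.

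The rigorous bounds that hold for all densities are weaker. March & Young (1958) proved $\mathcal K\le \mathrm{TF}+W$ for $d=1$, and the extension to higher dimensions is a conjecture recorded by Lieb (1983). Lieb & Thirring (1976) conjectured $\mathcal K\ge\mathrm{TF}$ for $d\ge3$. To our knowledge, for $d\ge2$ neither $\mathcal K\le\mathrm{TF}+CW$ nor $\mathcal K\ge\mathrm{TF}-CW$ was known for any finite $C$.

We prove both, and write our trial state in terms borrowed from score matching. Gong & Li (2021) showed that a normalizing flow enters the Fisher divergence only through its inverse Jacobian. That inverse is the diffusion matrix of Barp et al. (2019), and it remains meaningful when no flow produces it. Our contributions are:

- We write the March–Young state in terms of its diffusion matrix and extend it to operator-valued diffusion matrices. The result obeys the Pauli principle exactly, has a sharp Fermi surface, and depends locally on the density.
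- We use it to prove $\mathcal K\le\mathrm{TF}+C_dW$.
- We factorize the Schrödinger operator through operators of the same kind and prove $\mathcal K\ge\mathrm{TF}-C_dW$.

This settles the order of the Thomas–Fermi error. It does not settle the two conjectures, which ask for the gradient coefficients $1$ and $0$. Our $C_d$ is not explicit, and our trial states are mixed states rather than Slater determinants.

## 2 Background: Thomas–Fermi kinetic energy

### 2.1 Kinetic energy and Fisher information

Let $p=-i\nabla$ on $L^2(\mathbb R^d)$. The same letter denotes the momentum variable. For $\rho\ge0$ with $\sqrt\rho\in H^1(\mathbb R^d)$, define
$$\mathcal K(\rho)=\inf\{\operatorname{tr}(p^2\gamma):\ 0\le\gamma\le1,\ \gamma(x,x)=\rho(x)\},$$
$$\mathrm{TF}(\rho)=K_d\int\rho^{1+2/d},\qquad K_d=\frac{4\pi^2d}{d+2}|B_1|^{-2/d},$$
where $B_1$ is the unit ball. The Fermi sea $\Pi_c=\mathbf 1(p^2\le1+c)$ has density $\nu(c)=(2\pi)^{-d}|B_1|(1+c)^{d/2}$ and kinetic energy density $K_d\nu(c)^{1+2/d}$.

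The best general bounds with a gradient term that we know of are, for $0<\varepsilon<1$,
$$(1-\varepsilon)\mathrm{TF}-\frac C\varepsilon W\ \le\ \mathcal K\ \le\ (1+\varepsilon)\mathrm{TF}+\frac C\varepsilon W. \tag{1}$$
The upper bound is due to Lewin et al. (2020). The lower bound is due to Seiringer & Solovej (2023), who improved the factor $\varepsilon^{-3-4/d}$ of Nam (2018). Optimizing (1) leaves an error of order $\sqrt{\mathrm{TF}\cdot W}+W$. For a slowly varying density $\rho(N^{-1/d}x)$ this is $N^{1-1/d}$, whereas $W$ is of order $N^{1-2/d}$. Microlocal analysis gives sharp remainders for sufficiently regular potentials (Ivrii, 1998), with constants that involve higher derivatives.

### 2.2 Motivating example: one dimension

Let $d=1$ and $\rho>0$. The flow $T(x)=\pi\int_{-\infty}^x\rho$ makes the density uniform. Pulling back $\Pi_0$ gives the mixed-state version of the March–Young construction:
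$$\gamma(x,y)=\frac1{2\pi}\int_{-1}^1\sqrt{T'(x)}\,e^{i\lambda(T(x)-T(y))}\sqrt{T'(y)}\,d\lambda. \tag{2}$$
It satisfies $0\le\gamma\le1$, has density $\rho$, and has kinetic energy $\mathrm{TF}+W$.

In dimension $d$, the same pullback has energy $W+\frac1{d+2}\int\rho\|\nabla T\|_F^2$. The second term equals $\mathrm{TF}$ only if $T$ is conformal. For $d\ge2$, conformal maps are too rigid to have a prescribed Jacobian determinant.

Now pass to the diffusion matrix $m=1/T'$. Since $p-\lambda T'=e^{i\lambda T}pe^{-i\lambda T}$, we can write (2) as
$$\gamma=\frac1{2\pi}\int_{-1}^1\int_{\mathbb R}m^{-1/2}e^{it(p-\lambda m^{-1})}m^{-1/2}\,dt\,d\lambda. \tag{3}$$
The flow no longer appears, and $m^{-1}$ is the local Fermi momentum. We will use (3) along one coordinate, with $m^{-1}$ an operator acting on the remaining coordinates. Laptev & Weidl (2000) used operator-valued potentials to raise the dimension in a similar way.

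## 3 Fermi momentum as inverse diffusion matrix

### 3.1 Bounding the error using Fisher information

**Theorem 3.1.** *For every $d\ge1$ there is $C_d<\infty$ such that, for all $\rho\ge0$ with $\sqrt\rho\in H^1(\mathbb R^d)$,*
$$|\mathcal K(\rho)-\mathrm{TF}(\rho)|\le C_dW(\rho).$$

We first reduce the theorem to nearly constant densities. Let $\delta>0$ and $\eta\in C_c^\infty((-\delta,\delta);[0,1])$. A *profile* is a function $h:\mathbb R^d\to[-\delta,\delta]$ with $h+\delta\in L^1$ and $\nabla h\in L^2$. Write
$$\eta_h=\eta\circ h,\qquad I(h)=K_d\int\eta_h^2\,\nu(h)^{1+2/d}.$$
Call $\gamma$ *admissible* if $0\le\gamma\le1$ and $\eta_h\gamma\eta_h$ has density $\eta_h^2\nu(h)$. The next two statements hold for all $\delta$ below a threshold depending on $d$, with $C=C(d,\delta,\eta)$.

**Proposition 3.1.** *For every profile, some admissible $\gamma$ satisfies $\operatorname{tr}(p^2\eta_h\gamma\eta_h)\le I(h)+C\|\nabla h\|_2^2$.*

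**Proposition 3.2.** *For every profile, every admissible $\gamma$ satisfies $\operatorname{tr}(p^2\eta_h\gamma\eta_h)\ge I(h)-C\|\nabla h\|_2^2$.*

Appendices B and C prove them. The reduction localizes to level sets of $\rho$, as do Lewin et al. (2020) and Seiringer & Solovej (2023). Here the width of the levels stays fixed.

*Proof of Theorem 3.1.* Fix a small $\delta$ and put $\mu_l=(1+\delta)^l$ for $l\in\mathbb Z$. Choose $\eta$ with $\sum_l\eta(v/\mu_l-1)^2=1$ for all $v>0$. Let $V=(\rho/\nu(0))^{2/d}$, let $h_l$ be $V/\mu_l-1$ truncated to $[-\delta,\delta]$, and set $\eta_l=\eta\circ h_l$.

Each $h_l$ is a Lipschitz function of $\sqrt\rho$ and equals $-\delta$ outside a set of finite measure, so it is a profile. The sets $\{|V/\mu_l-1|<\delta\}$ have bounded overlap. The chain rule therefore gives
$$\sum_l\mu_l^{d/2}|\nabla h_l|^2+\rho\sum_l|\nabla\eta_l|^2\le C|\nabla\sqrt\rho|^2. \tag{4}$$
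Apply the propositions in the variable $\sqrt{\mu_l}\,x$. In the original variable, they concern the density $\eta_l^2\rho$, with main term $K_d\int\eta_l^2\rho^{1+2/d}$ and error $C\mu_l^{d/2}\|\nabla h_l\|_2^2$.

For the upper bound, take $\gamma_l$ from Proposition 3.1 and set $\gamma=\sum_l\eta_l\gamma_l\eta_l$. Then $0\le\gamma\le\sum_l\eta_l^2\le1$, the density is $\rho$, and (4) bounds the total error.

For the lower bound, let $0\le\gamma\le1$ have density $\rho$ and finite energy. Since $\sum_l\eta_l\nabla\eta_l=0$ almost everywhere, the product rule applied to each eigenfunction of $\gamma$ gives
$$\sum_l\operatorname{tr}(p^2\eta_l\gamma\eta_l)\le\operatorname{tr}(p^2\gamma)+\int\rho\sum_l|\nabla\eta_l|^2 .$$
Proposition 3.2 and (4) finish the proof. ∎

**Many-body states.** For an antisymmetric wave function $\Psi$ with $k$ spin states, the spin-summed one-particle density matrix lies between $0$ and $k$. Applying the theorem to $\rho_\Psi/k$ gives
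$$\|\nabla\Psi\|_2^2\ge k^{-2/d}\,\mathrm{TF}(\rho_\Psi)-C_dW(\rho_\Psi)$$
for every normalized $\Psi\in H^1$, uniformly in the number of particles.

**Optimality.** The error is not $o(W)$, even when $W/\mathrm{TF}\to0$. Take a compactly supported $\rho_1$ with $W(\rho_1)/\mathrm{TF}(\rho_1)$ as small as desired. Add a distant bump $\rho_2$, choosing its mass and width so that $W(\rho_2)=(2C_d+3)W(\rho_1)$ and $\mathrm{TF}(\rho_2)\le W(\rho_1)$. Restricting a state to the two supports gives $\mathcal K(\rho_1+\rho_2)\ge\mathcal K(\rho_1)+\mathcal K(\rho_2)$. By Cauchy–Schwarz, $\mathcal K(\rho_2)\ge W(\rho_2)$. Hence $\mathcal K-\mathrm{TF}\ge W/2$ at $\rho_1+\rho_2$.

### 3.2 Locality from one-way propagation

Both propositions rest on one principle: a quantity that depends locally on the profile, and is exact for constant profiles, has error $O(\|\nabla h\|_2^2)$.

Let $\mathcal B$ be the open ball of radius $\delta_0$ in real $L^\infty(\mathbb R^d)$. We will decrease $\delta_0$ finitely many times, depending only on $d$. Numbers $c$ are identified with constant functions. Write
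$$g_x=g(x+\cdot),\qquad w=\langle x\rangle=(1+|x|^2)^{1/2},\qquad \|u\|_{(a)}=\int\langle z\rangle^{-a}|u(z)|\,dz .$$
We consider families $X[g]$, $g\in\mathcal B$, of operators or of forms on Schwartz space. They are smooth in $g$ and covariant under translations. We abbreviate the derivative $D^nX[g](u_1,\dots,u_n)$ to $D^nX$.

The following bounds are required for all $n\ge0$ and all integers $a\ge d+3$, uniformly in $g$.

- A smooth function $\Phi(c,g)$ on $(-\delta_0,\delta_0)\times\mathcal B$ is *local* if its $n$-th derivative is bounded when increments $(c',u)$ are measured by $|c'|+\|u\|_{(a)}$.
- $X$ is *tame* if $\|w^{s-na}D^nX\,w^{-s}\|\le C_{n,a,s}\prod_i\|u_i\|_{(a)}$ for every $s\in\mathbb Z$.
- $X$ is *weakly tame* if $\|w^{-M}D^nX\,w^{-M}\|\le C_{n,a}\prod_i\|u_i\|_{(a)}$ for some $M=M(n,a)$.

A tame family is *regular* if it is self-adjoint and each iterated commutator with the coordinates $x_j$ is bounded uniformly in $g$.

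By the Leibniz rule, tame families form an algebra closed under adjoints. It contains the identity and the $C_c^\infty$ Fourier multipliers. It also contains multiplication by $\kappa*g$ for Schwartz $\kappa$, because
$$|\kappa*u(x)|\le C\langle x\rangle^a\|u\|_{(a)}. \tag{5}$$
Tame families are weakly tame, and multiplication by tame families on either side preserves weak tameness.

Call $X$ *band-limited* if $X=\xi(p)X\xi(p)$ for a fixed real $\xi\in C_c^\infty$. Its kernel is then $X(x,y)=\langle\xi^x,X\xi^y\rangle$, where $\xi^x=\xi(p)\delta_x$ is a Schwartz function. If $X$ is also weakly tame, its density $X(0,0)$ and kinetic energy density $\nabla_x\cdot\nabla_yX(0,0)$ are therefore local functions of $g$. Their values at $x$ are obtained by substituting $g_x$.

**Lemma 3.1.** *Let $g\in\mathcal B$ satisfy $\nabla g\in L^2$ and $g-c_\infty\in L^1$ for a constant $c_\infty$.*

1. *If $\Phi$ is local and $\Phi(c,c)=0$ for all $c$, then $|\int\Phi(g(x),g_x)\,dx|\le C\|\nabla g\|_2^2$.*
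2. *If $E$ is tame and band-limited, and $E[c]=0$ and $DE[c]=0$ for all $c$, then $\operatorname{tr}|E[g]|\le C\|\nabla g\|_2^2$.*

A sharp Fermi surface usually destroys locality, through Friedel oscillations. The generator in (3) avoids this because it moves every wave in one direction. For a vector $e$, write $p_e=e\cdot p$ and $x_e=e\cdot x$. For a unit vector, also write $p_\perp=p-p_ee$.

**Lemma 3.2.** *Let $J$ be regular, $|e|\in\{0,1\}$, and $Q=p_e-J$.*

1. *$\phi(Q)$ is tame for every $\phi\in C_c^\infty(\mathbb R)$.*
2. *Suppose $|e|=1$ and $J$ commutes with $x_e$. For bounded measurable $F$, the integral $\int F(t)e^{itQ}dt$ converges absolutely as a form on Schwartz space and is weakly tame. The bounds depend only on $\sup|F|$ and the bounds for $J$.*

We also need families with prescribed behavior near constants. Fix a Schwartz function $\kappa$ whose Fourier transform $\hat\kappa$ is real, even, supported in $\{|q|<q_0\}$, and equal to $1$ at $0$. The radius $q_0=q_0(d)$ is chosen in Appendix C. Set $\epsilon=1/(4d)$ and require $\|\kappa\|_1\delta_0\le\epsilon/4$.

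**Lemma 3.3.** *Let $\sigma_0(c,p)$ and $\sigma_1(c,p,q)$ be real and smooth for $|c|\le\epsilon/4$, with compact support in the other variables. Assume that $\sigma_1$ is even in $q$ and $\sigma_1(c,p,0)=\partial_c\sigma_0(c,p)$. Then there is a regular family $X=\mathrm{Op}(\sigma_0,\sigma_1)$ with*
$$X[c]=\sigma_0(c,p),\qquad DX[c](e^{iq\cdot x})=e^{iq\cdot x/2}\sigma_1(c,p,q)e^{iq\cdot x/2}.$$
*The same holds for symbols with $p_\perp$ in place of $p$, and then $X$ commutes with $x_e$.*

Appendix A proves the three lemmas.

### 3.3 The Fermi sea of a diffusion matrix

We now extend (3), with an operator $R$ in the role of $m^{-1/2}$. It need not be invertible.

**Proposition 3.3.** *Let $|e|=1$, and let $R$ be regular and commute with $x_e$. Then*
$$P=\frac1{2\pi}\int_{-1}^1\int_{\mathbb R}R\,e^{it(p_e-\lambda R^2)}R\,dt\,d\lambda$$
*is weakly tame and satisfies $0\le P\le1$. If $R[g]$ is a function of $p_\perp$, then $P[g]=\mathbf 1(|p_e|<R[g]^2)$.*

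*Proof.* Lemma 3.2(2) with $J=\lambda R^2$ gives weak tameness. The bound on $P$ is a case of spectral averaging (Simon & Wolff, 1986; Combes & Hislop, 1994), and we include the argument.

Insert a factor $e^{-\varepsilon|t|}$. For Schwartz $\varphi$, the form $\langle\varphi,P\varphi\rangle$ becomes $\frac1\pi\int_{-1}^1\operatorname{Im}F(\lambda)\,d\lambda$, where
$$F(\lambda)=\langle\varphi,R\psi\rangle,\qquad\psi=(p_e-\lambda R^2-i\varepsilon)^{-1}R\varphi .$$
The function $F$ is bounded and analytic on $\operatorname{Im}\lambda\ge0$, and
$$\operatorname{Im}F=\operatorname{Im}\lambda\,\|R\psi\|^2+\varepsilon\|\psi\|^2\ge0 .$$
Combining this with $|F|\le\|\varphi\|\|R\psi\|$ gives $y|F(iy)|\le\|\varphi\|^2$. The Poisson formula at $iy$, with $y\to\infty$, yields $\frac1\pi\int_{\mathbb R}\operatorname{Im}F\le\|\varphi\|^2$. Letting $\varepsilon\to0$ proves $0\le P\le1$.

If $R$ is a function of $p_\perp$, the damped operator has symbol $\frac1\pi\int_{-R^2}^{R^2}\frac{\varepsilon\,ds}{(p_e-s)^2+\varepsilon^2}$. This tends to the stated indicator almost everywhere. ∎

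The Fermi momentum in direction $e$ is
$$\alpha(c,p_\perp)=(1+c-p_\perp^2)^{1/2}.$$
It is singular where $e$ is tangent to the Fermi sphere. We therefore split the sphere into patches, as in bosonization (Luther, 1979). Let $e$ range over the $2d$ signed coordinate vectors. The sets
$$\Omega_0=\{p^2<1-\tfrac\epsilon2\},\quad\Omega_\infty=\{p^2>1+\tfrac\epsilon2\},\quad\Omega_e=\{|p^2-1|<\epsilon,\ p_e>\sqrt{2\epsilon}\}$$
cover $\mathbb R^d$. Fix smooth nonnegative functions $\chi_j(p)$ supported in them, with $\chi_0^2+\chi_\infty^2+\sum_e\chi_e^2=1$.

On $\Omega_e$ we have $p_\perp^2<1-\epsilon$, so $\alpha$ is smooth there. For each $e$, fix a smooth cutoff $\theta(p_\perp)$ that is compactly supported in $\{p_\perp^2<1-\epsilon\}$ and equals $1$ near $\operatorname{supp}\chi_e$. For $d=1$, take $\theta=1$. Appendices B and C use one diffusion matrix for each patch.

## 4 Conclusion

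The Thomas–Fermi functional approximates the fermionic kinetic energy to within a dimensional constant times the Fisher information, whenever $\sqrt\rho\in H^1$. Our trial state keeps the diffusion matrix of the one-dimensional flow in a setting where the flow itself does not exist. The best constants, including the values conjectured by March, Young and Lieb and by Lieb and Thirring, are not determined by this argument.

## A Proof of Lemmas 3.1–3.3

**Lemma 3.1.** Take $a=d+3$. Since $\|g_z-g\|_2\le|z|\,\|\nabla g\|_2$, Cauchy–Schwarz gives
$$\int\|g_x-g(x)\|_{(a)}^2dx\le C\iint\langle z\rangle^{-a}|g(x+z)-g(x)|^2dz\,dx\le C\|\nabla g\|_2^2. \tag{6}$$

For part 1, duality for weighted $L^1$ represents $D_g\Phi(c,c)$ by a kernel $\ell(c,z)$. By locality, we can choose it so that
$$|\ell(c,z)|\le C\langle z\rangle^{-a},\qquad|\ell(c,z)-\ell(c',z)|\le C|c-c'|\langle z\rangle^{-a}.$$
Taylor's formula at the constant $g(x)$ gives
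$$\Phi(g(x),g_x)=\int\ell(g(x),z)\big(g(x+z)-g(x)\big)dz+O\big(\|g_x-g(x)\|_{(a)}^2\big).$$
Put $\Theta(c,z)=\int_{c_\infty}^c\ell(c',z)\,dc'$. The last integrand equals
$$\Theta(g(x+z),z)-\Theta(g(x),z)+O\big(\langle z\rangle^{-a}|g(x+z)-g(x)|^2\big).$$
The two $\Theta$ terms are integrable in $(x,z)$, and their integrals cancel. Now apply (6).

For part 2, covariance gives $E[g](x,x+y)=\langle\xi^0,E[g_x]\xi^y\rangle$. Expand at the constant $g(x)$, where the terms of order zero and one vanish. Tameness with $n=2$ and $s=-d-1$, together with $\|w^{-d-1}\xi^y\|\le C\langle y\rangle^{-d-1}$, gives
$$|E[g](x,x+y)|\le C\langle y\rangle^{-d-1}\|g_x-g(x)\|_{(a)}^2 .$$
Since $E=\iint E(x,y)|\xi^x\rangle\langle\xi^y|\,dx\,dy$, its trace norm is at most $C\iint|E(x,y)|$. Apply (6) again. ∎

**Lemma 3.2.** Every iterated commutator of $Q$ with the coordinates is bounded. Repeated use of
$$[x_j,e^{itQ}]=i\int_0^te^{i(t-t')Q}[x_j,Q]e^{it'Q}dt'$$
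and unitarity bounds each $k$-fold commutator of $e^{itQ}$ by $C\langle t\rangle^k$. Thus $\|w^se^{itQ}w^{-s}\|\le C\langle t\rangle^{|s|}$ for integers $s\ge0$, and for negative integers by taking adjoints.

Duhamel's formula writes $D^ne^{itQ}$ as a finite sum of iterated integrals of products of propagators and derivatives of $J$. Hence $e^{itQ}$ is tame, with constants polynomial in $t$. Fourier inversion proves part 1.

For part 2, we have $[x_e,Q]=i$, so $[x_e,e^{itQ}]=-te^{itQ}$. Differentiating in $g$ gives the same identity for $D^ne^{itQ}$. Applying it $j$ times yields
$$|t|^j\,\|w^{-j-na}D^ne^{itQ}\,w^{-j}\|\le2^j\|w^{-na}D^ne^{itQ}\|\le 2^jC\langle t\rangle^{j_0}\prod_i\|u_i\|_{(a)},$$
where $j_0$ does not depend on $j$. With $j=j_0+2$, the weighted norm on the left is integrable in $t$. We may therefore integrate against $F$ and differentiate under the integral. ∎

**Lemma 3.3.** Let $r(c,p,z)$ be the inverse Fourier transform in $q$ of $\sigma_1-\hat\kappa\,\partial_c\sigma_0$. It is real, Schwartz in $z$, and has integral zero in $z$. With $f=\kappa*g$, consider the real symbol
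$$\sigma(x,p)=\sigma_0(f(x),p)+\int r(f(x),p,z)\,g(x-z)\,dz .$$
At $g=c$ it equals $\sigma_0(c,p)$. Its derivative there in the direction $e^{iq\cdot x}$ is $\sigma_1(c,p,q)e^{iq\cdot x}$.

Write $\sigma(x,p)=\int\check\sigma(x,y)e^{iy\cdot p}dy$ and take the Weyl quantization
$$X=\int e^{iy\cdot p/2}\,\check\sigma(x,y)\,e^{iy\cdot p/2}\,dy .$$
It is self-adjoint and has the required value and derivative at constants. By (5), for every $j$,
$$|D^n\check\sigma(x,y)|\le C\langle y\rangle^{-j}\langle x\rangle^{na}\prod_i\|u_i\|_{(a)}.$$
Translations have polynomially bounded norms on the weighted spaces, so $X$ is tame. A commutator with a coordinate multiplies the integrand by a component of $y$, up to sign, so $X$ is regular. For symbols depending only on $p_\perp$, integrate over $y\perp e$. Every factor then commutes with $x_e$. ∎

## B Proof of Proposition 3.1

**Step 1: a local Fermi sea.** For each $e$, let $\sigma_0=\theta\sqrt\alpha$ and $R=\mathrm{Op}(\sigma_0,\hat\kappa\,\partial_c\sigma_0)$. Let $P_e$ be the operator of Proposition 3.3, and define
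$$\gamma_0[g]=\chi_0^2+\sum_e\chi_eP_e[g]\chi_e .$$
This family is band-limited and weakly tame, and $0\le\gamma_0\le1$. On $\operatorname{supp}\chi_e$, the condition $|p_e|<\alpha$ is equivalent to $p^2<1+c$. Hence $\gamma_0[c]=\Pi_c$.

For a band-limited weakly tame family, the derivative of the density at $g=0$ is convolution with a rapidly decreasing kernel. Its Fourier symbol, which we call the *response*, is in $C_c^\infty$. The response $M_0$ of $\gamma_0$ satisfies $M_0(0)=\nu'(0)>0$. Choose $s>0$ with $\operatorname{Re}M_0>0$ on $\{|q|\le s\}$.

Choose a radial $\zeta(p)\in C_c^\infty$ with $0\le\zeta\le1$ and $\{\zeta=1\}=\{|p|\le1+s\}$. Let $M_\zeta$ be the response of $\zeta\gamma_0\zeta$. We claim that
$$M_\zeta(q)=M_0(q)\quad\text{for }|q|\le s. \tag{7}$$
Let $\varphi$ be a Schwartz function with Fourier support outside the closed unit ball. Then $\langle\varphi,\gamma_0[g]\varphi\rangle$ is nonnegative and vanishes at $g=0$, so its derivative vanishes there. By polarization, the Fourier kernel of $D\gamma_0[0](e^{iq\cdot x})$ is supported where at least one of its two momenta has length at most $1$. By covariance, the two momenta differ by $q$. For $|q|<s$, both lie in the interior of $\{\zeta=1\}$. This and continuity prove (7).

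**Step 2: making the response invertible.** We multiply by a function of $x$ and restore the Pauli principle by the normalization of Löwdin (1950). Let $\Lambda$ be a large constant, fixed below. Decrease $\delta_0$ so that $\Lambda\delta_0\le\frac12$ and $\delta_0\le s$. Set
$$G=\zeta g\zeta,\qquad Y=\zeta(1+\Lambda G)^{-1/2},\qquad A=(1+\Lambda g)^{1/2},$$
$$\gamma_1=Y\gamma_0Y^*,\qquad\gamma=A\gamma_1A .$$
We have $G=\zeta(\kappa'*g)\zeta$ for a Schwartz function $\kappa'$ with $\hat\kappa'=1$ on a large ball. So $G$ is regular, and $Y$ is tame by Lemma 3.2(1). Thus $\gamma_1$ is weakly tame and band-limited. Its density $\rho_1(g)$ and kinetic energy density $\tau_1(g)$ at the origin are local.

Since
$$(AY)^*AY=(1+\Lambda G)^{-1/2}(\zeta^2+\Lambda G)(1+\Lambda G)^{-1/2}\le1,$$
we have $0\le\gamma\le1$. Also $\gamma[c]=\Pi_c$. The density of $\gamma$ is
$$\varrho[g](x)=(1+\Lambda g(x))\,\rho_1(g_x).$$
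Differentiation gives
$$D\gamma[0](u)=\zeta\,D\gamma_0[0](u)\,\zeta+\tfrac\Lambda2\big((1-\zeta^2)u\Pi_0+\Pi_0u(1-\zeta^2)\big).$$
Therefore $L=D\varrho[0]$ is the Fourier multiplier with symbol $M_\zeta+\Lambda M_1$, where
$$M_1(q)=(2\pi)^{-d}\int_{|p|\le1}\big(1-\zeta(p+q)^2\big)\,dp .$$
The function $M_1$ is nonnegative, positive for $|q|>s$, and equal to $\nu(0)$ for large $|q|$. By (7), $\operatorname{Re}M_\zeta>0$ on a neighborhood of $\{|q|\le s\}$. Neither function depends on $\Lambda$. We can thus fix $\Lambda$ so that $\operatorname{Re}(M_\zeta+\Lambda M_1)$ has a positive lower bound. Then $L^{-1}$ is a multiple of the identity plus convolution with a Schwartz function, and is bounded on $L^1$, $L^2$ and $L^\infty$.

**Step 3: the exact density.** Write $\varrho[g]=\nu(0)+Lg+\mathcal R[g]$. If $\|g\|_\infty,\|g'\|_\infty\le r<\delta_0$, locality and Young's inequality give
$$\|\mathcal R[g]-\mathcal R[g']\|_j\le Cr\|g-g'\|_j,\qquad j=1,2,\infty .$$
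Choose $r$ so small that $L^{-1}\mathcal R$ has Lipschitz constant at most $\frac12$ in all three norms. For small $\delta\le r$, the map
$$g\mapsto L^{-1}\big(\nu(h)-\nu(0)-\mathcal R[g]\big)$$
is a contraction of $\{\|g\|_\infty\le r\}$. Its fixed point satisfies $\varrho[g]=\nu(h)$, so $\gamma[g]$ is admissible.

Start the iteration at the constant $-\delta$. The first increment is $L^{-1}(\nu(h)-\nu(-\delta))\in L^1$, so $g+\delta\in L^1$. In particular $g_y-g\in L^2$ for every $y$. Translating the fixed point equation gives
$$\|g_y-g\|_2\le C\|h_y-h\|_2+\tfrac12\|g_y-g\|_2 .$$
Hence $\|\nabla g\|_2\le C\|\nabla h\|_2$. Locality and Young's inequality, applied to difference quotients, then give $\|\nabla_x\rho_1(g_x)\|_2\le C\|\nabla h\|_2$.

**Step 4: the energy.** Let $\beta=\eta_hA$. It belongs to $H^1\cap L^\infty$, and $\|\nabla\beta\|_2\le C\|\nabla h\|_2$. Since $\gamma_1\ge0$ is band-limited, $\gamma_1(x,y)=\langle\Xi(x),\Xi(y)\rangle$ with the smooth function $\Xi(x)=\gamma_1^{1/2}\xi^x$. Thus
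$$\operatorname{tr}(p^2\eta_h\gamma\eta_h)=\int\|\nabla(\beta\Xi)\|^2=\int\Big(\beta^2\tau_1(g_x)+\beta\nabla\beta\cdot\nabla_x\rho_1(g_x)+|\nabla\beta|^2\rho_1(g_x)\Big)dx .$$
The last two terms contribute at most $C\|\nabla h\|_2^2$. The first contributes $I(h)+\int\Phi(g(x),g_x)\,dx$, where
$$\Phi(c,g)=\eta(\nu^{-1}(v))^2\big[(1+\Lambda c)\tau_1(g)-K_dv^{1+2/d}\big],\qquad v=(1+\Lambda c)\rho_1(g).$$
This function is local because $\eta\circ\nu^{-1}\in C_c^\infty((0,\infty))$. It satisfies $\Phi(c,c)=0$ because $\gamma[c]=\Pi_c$. Lemma 3.1(1) completes the proof. ∎

## C Proof of Proposition 3.2

Let $f=\kappa*g$ and $H=p^2-1-f$. We will show that $H\ge-Z+E$, where $Z\ge0$ has a local density and $E$ is small in trace norm.

**Step 1: exact splitting into patches.** Write $p^\pm=p\pm q/2$, and use superscripts $\pm$ for evaluation at these momenta. Summing over all members of the partition, set $\Gamma(p,q)=\sum_j\chi_j^+\chi_j^-$. This function is even in $q$ and equals $1$ at $q=0$. For small $q_0$ and $|q|\le q_0$, it is at least $\frac12$, and it equals $1$ for large $|p|$. Define
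$$\tilde f=f+\mathrm{Op}\big(0,\hat\kappa(\Gamma^{-1}-1)\big).$$
This family is self-adjoint and tame, and $\tilde f[c]=c$. By the construction in Appendix A, it is linear in $g$.

The identity $\sum_j\chi_j\tilde f\chi_j=f$ holds for $g=e^{iq\cdot x}$. It extends to all bounded $g$, since trigonometric polynomials are dense for $\|\cdot\|_{(a)}$. Consequently
$$H=\sum_j\chi_j(p^2-1-\tilde f)\chi_j. \tag{8}$$
Decrease $\delta_0$ so that $\|\tilde f\|\le\epsilon/2$. The term $j=\infty$ is then nonnegative. The term $j=0$ equals $-Z_0$ with $Z_0\ge0$.

**Step 2: factorization on a patch.** This step is a first-order version of the usual microlocal factorization at a simple zero of a symbol. Fix $e$. On $U=\{p_\perp^2<1-\epsilon,\ 0<p_e<3\}$, put
$$\omega=p_e-\alpha,\qquad b=(p_e+\alpha)^{1/2},\qquad\text{so that}\quad b^2\omega=p^2-1-c. \tag{9}$$
Choose $\tilde\theta\in C_c^\infty(U)$ equal to $1$ near $\operatorname{supp}\chi_e$. We work on a compact product subset of $U$ whose interior contains $\operatorname{supp}\tilde\theta$ and all points $(\alpha(c,p_\perp),p_\perp)$ with $p_\perp\in\operatorname{supp}\theta$. We take its $p_e$-interval to contain every value of $\alpha$ in its interior.

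Let $S=b^+\omega^++b^-\omega^-$. We have $\partial_{p_e}(b\omega)=(3p_e+\alpha)/(2b)>0$. For small $q_0$ and $|q|\le q_0$, the function $S$ therefore has exactly one zero $p_e=p^*(c,p_\perp,q)$ in this interval. The zero is simple, depends smoothly on the parameters, and equals $\alpha$ at $q=0$. Define
$$\alpha_1(c,p_\perp,q)=\frac{\hat\kappa}{\Gamma b^+b^-}\bigg|_{p_e=p^*},\qquad b_1(c,p,q)=\frac{b^+b^-\alpha_1-\hat\kappa/\Gamma}{S}. \tag{10}$$
The numerator of $b_1$ vanishes at the simple zero of $S$, so $b_1$ is smooth. Both functions are real and even in $q$. At $q=0$ we have $\alpha_1=1/(2\alpha)=\partial_c\alpha$, and differentiating (9) in $c$ shows that $b_1=\partial_cb$.

We also take $q_0$ so small that $\theta=\tilde\theta=1$ within distance $q_0$ of $\operatorname{supp}\chi_e$. All conditions on $q_0$ involve only the fixed cutoffs, and none involves $\kappa$. Lemma 3.3 now provides
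$$J=\mathrm{Op}(\theta\alpha,\theta\alpha_1),\qquad B=\mathrm{Op}(\tilde\theta b,\tilde\theta b_1).$$
Here $J$ commutes with $x_e$ and plays the role of $m^{-1}$. Put $Q=p_e-J$. Choose a real $\phi\in C_c^\infty$ with $\phi(t)=t$ for $|t|\le3$, and set
$$E_e=\chi_e\big(p^2-1-\tilde f-B\phi(Q)B\big)\chi_e .$$
By Lemma 3.2(1), this band-limited family is tame. By (9), $E_e[c]=0$.

Next, differentiate at $c$ in the direction $e^{iq\cdot x}$. We need only the matrix element from $p^-$ to $p^+$, with both in $\operatorname{supp}\chi_e$. By Duhamel's formula, the element of $D\phi(Q)$ is $-\alpha_1$ times the divided difference of $\phi$ at $\omega^+,\omega^-$. That divided difference is $1$. The element of $D(B\phi(Q)B)$ is therefore
$$b_1\omega^-b^-+b^+\omega^+b_1-b^+\alpha_1b^-=-\hat\kappa/\Gamma,$$
by (10). This is also the element of $D(-\tilde f)$. By density of trigonometric polynomials, $DE_e[c]=0$.

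Take $\delta<\delta_0$ and $E=\sum_eE_e$. For every profile $h$, Lemma 3.1(2) gives
$$\operatorname{tr}|E[h]|\le C\|\nabla h\|_2^2. \tag{11}$$

**Step 3: the energy.** Let $\phi_-=\max(-\phi,0)$. With $B$ and $Q$ depending on the patch, define
$$Z=Z_0+\sum_e\chi_eB\,\phi_-(Q)\,B\chi_e\ \ge0 .$$
By (8), $H\ge-Z+E$ as forms on $H^1$.

The function $\phi_-$ is Lipschitz and compactly supported, so its Fourier transform is bounded and integrable. By Lemma 3.2(2), $Z$ is weakly tame. It is also band-limited, so its density $z(g)$ at the origin is local. At constants, (9) gives $Z[c]=(1+c-p^2)_+$. Hence
$$z(c)=(1+c)\nu(c)-K_d\nu(c)^{1+2/d}. \tag{12}$$

Now set $g=h$ and let $\gamma$ be admissible, with $\eta_h\gamma\eta_h$ of finite energy. Since $0\le\eta_h\gamma\eta_h\le\eta_h^2\le1$, the form inequality and (11) give
$$\operatorname{tr}(p^2\eta_h\gamma\eta_h)\ge\int\eta_h^2\big[(1+\kappa*h)\,\nu(h)-z(h_x)\big]dx-C\|\nabla h\|_2^2 .$$
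The integral equals $I(h)+\int\Phi(h(x),h_x)\,dx$, where
$$\Phi(c,g)=\eta(c)^2\big[(1+(\kappa*g)(0))\,\nu(c)-z(g)-K_d\nu(c)^{1+2/d}\big].$$
This function is local, and $\Phi(c,c)=0$ by (12). Lemma 3.1(1) completes the proof. ∎
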